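# Unit Steps Far from the Solution in Sequential Quadratic Programming Algorithms for Convex Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sequential quadratic programming with a fixed positive definite matrix $H$ is applied, without any line search, to a smooth convex problem that has a Kuhn-Tucker point. Let $A$ bound the Hessian of the objective function, and let $B$ bound the sum of the constraint Hessians weighted by the optimal multipliers. Unit steps are proved to converge from every starting point if $2H-A-\frac32B$ is positive definite, however large the multipliers of the subproblems become. If this matrix has a negative eigenvalue and there are at least two variables, then the iteration cycles on some problem with the same bounds. Equally sharp conditions are found for shorter steps and, when the Lagrangian is a strictly convex quadratic, for matrices that vary arbitrarily between two multiples of its Hessian. A variant that needs no knowledge of the bounds is also given.

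**Key Words:** sequential quadratic programming, convex programming, Maratos effect, unit steplength, cycling.

**Abbreviated title:** Unit Steps Far from the Solution.

## 1. Introduction

We consider the problem

$$\text{NLP:}\quad \text{minimize } f(x),\ x\in\mathbf R^n,\quad\text{subject to } c_i(x)\le0,\quad i=1,\ldots,m,$$

in which $f$ and the $c_i$ are convex and twice continuously differentiable, with Hessians $G_0(x)$ and $G_i(x)$. A sequential quadratic programming (SQP) iteration has the form

$$x^{k+1}=x^k+\alpha^kd^k,\qquad 0<\alpha^k\le1, \tag{1.1}$$

where, for a symmetric positive definite matrix $H^k$, the direction $d^k$ solves

$$\text{QP}(x^k):\quad\text{minimize } \tfrac12d^TH^kd+d^T\nabla f(x^k)\quad\text{subject to } c_i(x^k)+d^T\nabla c_i(x^k)\le0,\quad i=1,\ldots,m.$$

Following Pshenichnyi [12] and Han [7], convergence from poor starting points is usually obtained by choosing $\alpha^k$ to reduce the penalty function $P(x,\mu)=f(x)+\sum\mu_ic_i(x)^+$. A reduction is guaranteed to be possible when the multipliers $\lambda^k$ of QP$(x^k)$ satisfy

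$$\lambda_i^k\le\mu_i,\qquad i=1,\ldots,m. \tag{1.2}$$

Such a line search may reject unit steps arbitrarily close to the solution. This is the Maratos effect [9], for which there are several remedies [4,10].

Coope [5] observed that on convex problems a remedy may be unnecessary. His analysis near a regular solution rests on the inequality

$$P(x+d,\mu)-P(x,\mu)\le-\tfrac12d^T\Big[2H-G_0-\sum\mu_iG_i\Big]d+o(\|d\|^2). \tag{1.3}$$

If $H$ is the Hessian of the Lagrangian at the optimal multipliers $\lambda^*$, this singles out the range $\lambda_i^*<\mu_i\le2\lambda_i^*$ for the active constraints. For quadratic functions, (1.3) holds without the remainder at every point where (1.2) holds. As Coope points out, however, condition (1.2) at distant points can drive $\mu$ far beyond this range.

We ask whether these large multipliers are a difficulty for the iteration itself or only for the penalty function. Suppose that unit steps are always taken and $P$ is never evaluated. For which $\mu$ does positive definiteness of the matrix in (1.3) imply convergence from **every** starting point?

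For a fixed matrix $H$, with the Hessians replaced by constant upper bounds, the answer is

$$\mu=\tfrac32\lambda^*,$$

which is the midpoint of Coope's range. Neither the multipliers $\lambda^k$ nor the curvature of constraints with $\lambda_i^*=0$ has any bearing on it. Sufficiency is proved in section 2, together with a corresponding result for shorter steps. Section 3 shows that, for $n\ge2$, the condition is exact apart from its boundary case. Section 4 finds the corresponding limits on the variation of $H^k$ when the Lagrangian is a strictly convex quadratic. Section 5 removes the need to know $\lambda^*$ or the bounds.

The closest earlier work is that of Zhang and Lan [14], extended by Zoll and Grimmer [15]. They use linearized constraints in an accelerated gradient method and obtain optimal complexity bounds for averaged iterates, with a stepsize that depends only on the curvature of the Lagrangian for multipliers near $\lambda^*$. We take from them the idea of testing the subproblem against the optimal multipliers. Applied directly to unit steps in (1.1), this idea gives the sufficient condition $H\succ A+B$, in the notation of the abstract. We improve this to $H\succ\frac12A+\frac34B$ and show that no further improvement is possible. Our concern is the region of convergence of the plain SQP iteration, and we do not claim a better order of complexity.

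Constant steps are also studied by Bai and Mei [2], who find the local rate, and by Muehlebach and Jordan [11], who linearize only active or violated constraints and assume a constraint qualification everywhere. A factor $\frac34$ is known for linearized augmented Lagrangian and primal-dual methods [3,8]. There it multiplies the squared norm of a linear operator, whereas here linear constraints contribute nothing to the condition.

## 2. Convergence Without a Penalty Function

We write $X\preceq Y$ or $X\prec Y$ when $Y-X$ is positive semidefinite or positive definite, and $\|x\|_H^2=x^THx$. The Lagrangian is $L(x,\lambda)=f(x)+\sum\lambda_ic_i(x)$. Two assumptions are made:

i) Problem NLP has a Kuhn-Tucker pair $(x^*,\lambda^*)$.

ii) There are constant symmetric matrices $A$ and $B$ such that

$$G_0(x)\preceq A,\qquad\sum\lambda_i^*G_i(x)\preceq B\qquad\text{for all }x. \tag{2.1}$$

We do not assume linear independence, strict complementarity or uniqueness of $x^*$. If $\bar x$ is any solution, then $f(x^*)\le L(\bar x,\lambda^*)\le f(\bar x)=f(x^*)$. Hence $(\bar x,\lambda^*)$ is also a Kuhn-Tucker pair, and any solution may serve as $x^*$ with the same $A$ and $B$.

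Let $e=x-x^*$ and define

$$F(x)=f(x)-f(x^*)-e^T\nabla f(x^*),\qquad C(x)=\sum\lambda_i^*c_i(x)+e^T\nabla f(x^*). \tag{2.2}$$

Both functions are convex and vanish, together with their gradients, at $x^*$. They are therefore nonnegative. Their sum is

$$E(x)=L(x,\lambda^*)-f(x^*).$$

**Lemma 2.1**

Let assumption i) hold. For every $x$ and every $H\succ0$, problem QP$(x)$ has a unique solution $d$, and

$$(Hd+\nabla F(x))^T(e+d)+C(x)+d^T\nabla C(x)\le0. \tag{2.3}$$

Moreover, if $x^k\to\bar x$, $d^k\to0$ and $H^kd^k\to0$ along a subsequence, then $\bar x$ solves NLP.

**Proof:**

By convexity $c_i(x)-e^T\nabla c_i(x)\le c_i(x^*)\le0$, so $-e$ is feasible for QP$(x)$. Thus $d$ exists and is unique, and its optimality gives

$$(Hd+\nabla f(x))^T(e+d)\le0. \tag{2.4}$$

Summing the linearized constraints with weights $\lambda_i^*$ gives

$$C(x)+d^T\nabla C(x)-(e+d)^T\nabla f(x^*)\le0.$$

The sum of these two inequalities is (2.3).

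For the last assertion, the linearized constraints give $c_i(\bar x)\le0$ in the limit, and (2.4) gives $(\bar x-x^*)^T\nabla f(\bar x)\le0$. Hence $f(\bar x)\le f(x^*)$. □

Since $e^T\nabla F\ge F$ and $E(x+d)\ge0$, inequality (2.3) and the bounds (2.1) imply

$$\|e+d\|_H^2\le\|e\|_H^2-d^T(H-A-B)d.$$

This is the direct argument mentioned in section 1. To go further we must allow the distance to the solution to increase. For $0<\alpha\le1$ define

$$V(x)=\|e\|_H^2+2(1-\alpha)F(x)+(2-\alpha)C(x), \tag{2.5}$$

$$M=2H-\alpha\Big(A+\frac{4-\alpha}{4-2\alpha}\,B\Big). \tag{2.6}$$

For $\alpha=1$ these become $V=\|e\|_H^2+C$ and $M=2H-A-\frac32B$.

**Theorem 2.2**

Let assumptions i) and ii) hold, let $x$ be arbitrary, and let $d$ solve QP$(x)$ with matrix $H\succ0$. Then

$$V(x+\alpha d)-V(x)\le-\tfrac12\alpha(2-\alpha)\,d^TMd-2\alpha E(x+\tfrac12\alpha d). \tag{2.7}$$

**Proof:**

Put $s=\alpha d$, $z=x+\frac12s$, $p=\nabla F(x)$ and $g=\nabla C(x)$. Let $\delta F$ and $\delta C$ be the changes in $F$ and $C$ from $x$ to $x+s$. Applying the bounds (2.1) over the whole step gives

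$$p^Ts\ge\delta F-\tfrac12s^TAs,\qquad g^Ts\ge\delta C-\tfrac12s^TBs, \tag{2.8}$$

and applying them over half of it gives

$$F(x)+\tfrac12p^Ts\ge F(z)-\tfrac18s^TAs,\qquad C(x)+\tfrac12g^Ts\ge C(z)-\tfrac18s^TBs. \tag{2.9}$$

By (2.1) and convexity we also have

$$\tfrac18s^TAs\ge F(x^*-\tfrac12s)\ge F(x)-p^T(e+\tfrac12s).$$

Combining this with the first part of (2.9) yields

$$p^T(e+s)\ge F(z)-\tfrac14s^TAs. \tag{2.10}$$

Now add $\alpha$ times (2.10) to $1-\alpha$ times the first part of (2.8):

$$\alpha p^Te+p^Ts\ge\alpha F(z)+(1-\alpha)\,\delta F-\tfrac14(2-\alpha)s^TAs. \tag{2.11}$$

Similarly, add $\alpha$ times the second part of (2.9) to $1-\frac12\alpha$ times the second part of (2.8):

$$\alpha C(x)+g^Ts\ge\alpha C(z)+(1-\tfrac12\alpha)\,\delta C-\tfrac18(4-\alpha)s^TBs. \tag{2.12}$$

Finally, by (2.3),

$$\begin{aligned}\|e+s\|_H^2-\|e\|_H^2&=2\alpha\,d^TH(e+d)-\alpha(2-\alpha)d^THd\\&\le-2(\alpha p^Te+p^Ts)-2(\alpha C(x)+g^Ts)-\alpha(2-\alpha)d^THd.\end{aligned}$$

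Substitution of (2.11) and (2.12) gives (2.7). □

Thus a unit step reduces $V$, at every point, by at least the quadratic term of (1.3) with $\mu=\frac32\lambda^*$ and with the Hessians replaced by their bounds.

**Corollary 2.3**

Let assumptions i) and ii) hold, let $H^k=H$ for all $k$, and suppose that $M\succ0$. If $0<\alpha^k\le\alpha$ and $\sum\alpha^k=\infty$, then iteration (1.1) converges to a solution of NLP from every starting point.

If also $\alpha^k=\alpha$ for all $k$, and $E(x)\ge\gamma\|e\|^2$ for all $x$ and some $\gamma>0$, then $V(x^{k+1})\le\rho V(x^k)$, where $\rho<1$ depends only on $\alpha,\gamma,H,A$ and $B$.

**Proof:**

The function $V$ is convex, so (2.7) implies

$$V(x^{k+1})-V(x^k)\le\frac{\alpha^k}{\alpha}\big[V(x^k+\alpha d^k)-V(x^k)\big]\le-\tfrac12\alpha^k\,(d^k)^TMd^k.$$

Hence $\{x^k\}$ is bounded and $\sum\alpha^k\|d^k\|^2<\infty$. There is therefore a subsequence along which $d^k\to0$ and $x^k\to\bar x$, and $\bar x$ is a solution by lemma 2.1. Now define $V$ with $\bar x$ in place of $x^*$. The numbers $V(x^k)$ do not increase, and a subsequence of them tends to zero. So $V(x^k)\to0$ and $x^k\to\bar x$.

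Under the additional hypotheses, the decrease in (2.7) is at least $\frac12\alpha\,d^TMd+2\alpha\gamma\|e+\frac12\alpha d\|^2$, which is a positive definite form in $(e,d)$. Since $V(x)\le e^T(H+A+B)e$, the second assertion follows. □

Suppose in particular that all the functions are quadratic, and that

$$H=G_0+\sum\hat\lambda_iG_i\succ0 \tag{2.13}$$

for a fixed multiplier estimate satisfying $\hat\lambda\ge\theta\lambda^*$, where $\theta>\frac34$. For $\alpha=1$ we then have $M\succeq\min\{1,\,2-3/(2\theta)\}H\succ0$. Unit steps therefore converge globally whenever the estimate exceeds three quarters of the optimal multipliers.

## 3. Cycling

Inequality (2.3) is the only property of the subproblem used in theorem 2.2. We now show that nothing essential was lost. Two independent points that satisfy it strictly, each with the step towards the other, form a cycle on some problem.

**Lemma 3.1**

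Let $A,B\succeq0$, $H_0,H_1\succ0$ and $0<\alpha\le1$. Let $z_0,z_1\in\mathbf R^n$ be linearly independent, and put $d_j=(z_{1-j}-z_j)/\alpha$ and $y_j=z_j+d_j$. Suppose that

$$\Gamma_j=(H_jd_j+Az_j)^Ty_j+\tfrac12z_j^TBz_j+z_j^TBd_j<0,\qquad j=0,1. \tag{3.1}$$

Then there is a problem NLP, with a convex quadratic objective function and three convex quadratic constraints, such that:

a) $G_0=A$ and $G_1=B$;

b) $x^*=0$ is a solution at which only $c_1$ is active, $\nabla c_1(0)\ne0$ and $\lambda^*=(1,0,0)$;

c) $d_j$ solves QP$(z_j)$ with matrix $H_j$, for $j=0,1$.

**Proof:**

We have $y_0-y_1=(2/\alpha-1)(z_1-z_0)$. So $y_0$ and $y_1$ are distinct points on the line through $z_0$ and $z_1$, and hence are linearly independent. By (3.1) we can therefore choose $w\ne0$ with

$$(H_jd_j+Az_j)^Ty_j<w^Ty_j<-\tfrac12z_j^TBz_j-z_j^TBd_j,\qquad j=0,1. \tag{3.2}$$

Let $u_j=w-Az_j-H_jd_j$ and $l_j(x)=u_j^T(x-y_j)$. Choose $q_j$ such that $q_j^Tz_j=0$ and $q_j^Tz_{1-j}=1$. For $K>0$ define

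$$\begin{aligned}f(x)&=-w^Tx+\tfrac12x^TAx,\\ c_1(x)&=w^Tx+\tfrac12x^TBx,\\ c_{2+j}(x)&=l_j(x)+K(q_j^Tx)^2,\qquad j=0,1.\end{aligned} \tag{3.3}$$

The left inequality in (3.2) states that $l_j(0)<0$, so a) and b) hold.

Consider the three linearized constraints of QP$(z_j)$ at the step $d_j$. That of $c_1$ is negative, by the right inequality in (3.2). That of $c_{2+j}$ has value $l_j(y_j)=0$ and gradient $u_j$. The remaining one has value $l_{1-j}(y_j)+K(1-2/\alpha)$, which is negative for large $K$. Since $H_jd_j+\nabla f(z_j)+u_j=0$, the Kuhn-Tucker conditions of QP$(z_j)$ hold with multiplier one on $c_{2+j}$. □

**Theorem 3.2**

Let $n\ge2$, $A,B\succeq0$, $H\succ0$ and $0<\alpha\le1$, and suppose that the matrix (2.6) has a negative eigenvalue. Then iteration (1.1), with $H^k=H$ and $\alpha^k=\alpha$, has a cycle of period two on a problem with convex quadratic functions that has properties a) and b) of lemma 3.1.

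If in addition $\alpha=1$ and $0\prec A\prec2H$, then the two inactive constraints can be replaced by one inactive convex $C^\infty$ constraint so that the cycle attracts an open set of starting points.

**Proof:**

Let $v^TMv<0$ and $H_0=H_1=H$. For $z_0=v$ and $z_1=-v$, the definition in (3.1) gives

$$\Gamma_0=\Gamma_1=\Big(\frac2\alpha-1\Big)v^T\Big(\frac2\alpha H-A\Big)v-\Big(\frac2\alpha-\frac12\Big)v^TBv=\frac{2-\alpha}{\alpha^2}\,v^TMv<0.$$

Hence (3.1) still holds for $z_0=v+v'$ and $z_1=-v+v'$, where $v'$ is small, nonzero and orthogonal to $v$. These points are linearly independent, and lemma 3.1 gives the cycle.

Now let $\alpha=1$ and $0\prec A\prec2H$. As $v'\to0$, the two intervals in (3.2) tend to the same nonempty open interval. We may therefore take $w^Ty_0=w^Ty_1$, so that $w^Td_j=0$. Then $l_{1-j}(z_j)=0$, while

$$l_j(z_j)=d_j^THd_j+z_j^TAd_j\to2v^T(2H-A)v>0.$$

Fix $v'$ so small that $l_j(z_j)>0$ for $j=0,1$. Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=|t|$ for $|t|\ge\epsilon$, and replace $c_2$ and $c_3$ by

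$$\tfrac12\big[l_0+l_1+\psi(l_0-l_1)\big].$$

For small $\epsilon$ this function is negative at the origin and equals $l_j$ near $z_j$.

At $z_j$ its multiplier is one and the linearization of $c_1$ is strictly satisfied, so the active set of QP$(x)$ is the same for all $x$ near $z_j$. For such $x$, the next iterate is the projection of $x-H^{-1}\nabla f(x)$ onto the hyperplane $l_j=0$ in the $H$-norm. This map sends $z_j$ to $z_{1-j}$ and has Lipschitz constant at most $\|I-H^{-1}A\|_H<1$. Therefore the cycle is attracting. □

Taking $\alpha=1$, $A=0$, $B=I$ and $H=\theta I$ shows that the fraction $\frac34$ following (2.13) cannot be reduced.

A small example, in the variables $(\xi,\eta)$, is

$$\text{minimize }\eta\quad\text{subject to}\quad4\xi^2-\eta\le0,\qquad\pm10\xi-\eta-1+(\eta\pm11\xi)^2\le0,$$

with $H=5I$. The solution is the origin and $\lambda^*=(1,0,0)$. By (1.3), in which only the active constraint is needed near the solution, unit steps reduce $P$ there when $1<\mu_1<\frac54$. At $(1,-11)$, however, the step $(-2,0)$ gives the linearized constraints the values $-1,\ 0,\ -464$, and it solves the subproblem with multipliers $(0,1,0)$. By symmetry the iterates alternate between $(1,-11)$ and $(-1,-11)$.

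These constructions use inactive constraints, but the factor $\frac32$ cannot be replaced by one even when there is only a single constraint. Consider

$$\text{minimize }-117\xi-\tfrac{143}{72}\eta\quad\text{subject to}\quad\tfrac12\xi^2+\eta\le0, \tag{3.4}$$

with $H=\operatorname{diag}(1,\frac{31}{450})$. Here $\lambda^*=\frac{143}{72}$, so $2H-A-\kappa B\succ0$ for every $\kappa<\frac{144}{143}$. A unit step with multiplier $\lambda\ge0$ is characterized by

$$\xi'=\xi+117-\lambda\xi,\qquad\eta'=\eta+\tfrac{450}{31}\big(\tfrac{143}{72}-\lambda\big),\qquad\eta'+\xi\xi'-\tfrac12\xi^2\le0,$$

with equality in the last relation if $\lambda>0$. These conditions hold around the cycle

$$(-12,\ 1280)\to\big(105,\ 1280+\tfrac{3575}{124}\big)\to\big(40,\ \tfrac{2625}2\big)\to(-12,\ 1280),$$

the successive multipliers being $0$, $\frac{26}{15}$ and $\frac{169}{40}$.

## 4. Variable Matrices

Multiplier estimates are normally revised during the calculation, so we now let $H^k$ change arbitrarily within limits. We keep assumption i), and in place of ii) we suppose that $L(\cdot,\lambda^*)$ is quadratic with Hessian $W\succ0$. Constraints with $\lambda_i^*=0$ need not be quadratic. The limits are

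$$aW\preceq H^k\preceq bW,\qquad0<a\le b. \tag{4.1}$$

Without constraints, unit steps converge whenever $a>\frac12$, and the value of $b$ is immaterial. With nonlinear constraints both limits matter.

**Theorem 4.1**

Under the assumptions of this section, suppose that

$$a>\tfrac34\quad\text{and}\quad b<a+1+\sqrt{4a-3}. \tag{4.2}$$

Then there is a number $\rho<1$, depending only on $a$ and $b$, such that unit steps give

$$\|x^{k+1}-x^*\|_W\le\rho\,\|x^k-x^*\|_W \tag{4.3}$$

on every iteration, from every starting point.

Conversely, suppose that $a<\frac34$, or that $a\ge\frac34$ and $b>a+1+\sqrt{4a-3}$. Then there are a problem in two variables, with a linear objective function, three convex quadratic constraints and $W=I$, and matrices satisfying (4.1), for which unit steps cycle.

**Proof:**

By an affine change of variables we may take $x^*=0$ and $W=I$. Put $y=x+d$, $t=\frac12(a+b)$ and $r=\frac12(b-a)$, so that $\|H-tI\|\le r$. From (2.3) and $e^T\nabla F\ge F$ we obtain

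$$-2d^THy\ge2E(x)+2d^T\nabla E(x)=\|y\|^2-\|d\|^2.$$

The left side is at most $t(\|x\|^2-\|y\|^2-\|d\|^2)+2r\|d\|\|y\|$. Therefore

$$t\,(\|x\|^2-\|y\|^2)\ge\|y\|^2-2r\|d\|\|y\|+(t-1)\|d\|^2. \tag{4.4}$$

For $y\ne0$ the right side equals $\|y\|^2\phi(\|d\|/\|y\|)$, where $\phi(\tau)=1-2r\tau+(t-1)\tau^2$. The identity

$$4\phi(\tau)=(2-\tau)^2-2(b-a-1)\,\tau(2-\tau)+(4a-3)\tau^2 \tag{4.5}$$

shows that $\phi>0$ on $[0,2]$ if (4.2) holds. It also shows that $\phi$ is negative somewhere in $(0,2)$ under either of the converse hypotheses.

Assume (4.2). If $y\ne0$ and $\|y\|\ge\|x\|$, then $\|d\|\le2\|y\|$. The right side of (4.4) is then positive and the left side is not, which is impossible. In particular $x=0$ implies $y=0$. Otherwise we normalize $\|x\|=1$ in (4.4). The pairs of nonnegative numbers $(\|y\|,\|d\|)$ that satisfy (4.4) and $\|d\|\le1+\|y\|$ form a closed set, depending only on $a$ and $b$, on which $\|y\|<1$. This set is compact, and the maximum of $\|y\|$ over it is the required $\rho$.

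For the converse, choose $\tau\in(0,2)$ with $\phi(\tau)<0$. Let $z_0,z_1\in\mathbf R^2$ be unit vectors at distance $\tau$, so that they are linearly independent. In lemma 3.1 take $\alpha=1$, $A=0$, $B=I$ and $H_j=tI+rS_j$, where $S_j$ is a reflection sending $-d_j/\tau$ to $y_j=z_{1-j}$. These matrices have eigenvalues $a$ and $b$. Since $d_j^Ty_j=\frac12\tau^2=-d_j^Tz_j$, we find

$$\Gamma_j=\tfrac12t\tau^2-r\tau+\tfrac12(1-\tau^2)=\tfrac12\phi(\tau)<0.$$

Using $H_0$ and $H_1$ alternately therefore produces a cycle. □

For $H^k=W$, inequality (4.4) gives (4.3) with $\rho=1/\sqrt2$. For $a=1$ and $b=2$, the right side of (4.4) is at least $\frac12\|y\|^2$, which gives the following global counterpart of Coope's range.

**Corollary 4.2**

Let all the functions be convex quadratics, let assumption i) hold and let $W\succ0$. If $H^k=G_0+\sum\hat\lambda_i^kG_i$ with $\lambda^*\le\hat\lambda^k\le2\lambda^*$, then every unit step satisfies (4.3) with $\rho=\sqrt3/2$. □

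This factor does not depend on the starting point, the number of variables or constraints, or the conditioning of the problem.

## 5. A Technique for Unknown Multipliers

Corollary 2.3 requires an upper estimate of $A+\frac32B$. Two known devices remove this requirement and allow fast local convergence. The first increases a scalar matrix according to the squared lengths of the steps, in the manner of Bach and Levy [1]. The second admits arbitrary steps provided that their lengths are summable, a safeguard related to those of Themelis and Patrinos [13]. Theorem 2.2 allows both to be used with no bound on the multipliers $\lambda^k$.

Choose $x^1$, $\sigma_1>0$ and $\Delta_1>0$. On iteration $k$, solve QP$(x^k)$ with any preferred matrix $N^k\succ0$, and call the solution $\tilde d^k$. If

$$\|\tilde d^k\|+\|N^k\tilde d^k\|\le\Delta_k, \tag{5.1}$$

set $H^k=N^k$, $d^k=\tilde d^k$, $\Delta_{k+1}=\frac12\Delta_k$ and $\sigma_{k+1}=\sigma_k$. Otherwise calculate $d^k$ with $H^k=\sigma_kI$, and set $\Delta_{k+1}=\Delta_k$ and $\sigma_{k+1}=\sigma_k+\|d^k\|^2$. In both cases $x^{k+1}=x^k+d^k$. The problem functions are evaluated only at the iterates.

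**Theorem 5.1**

Under assumptions i) and ii), this technique converges to a solution $\bar x$ of NLP from every starting point. If in addition the matrices $N^k$ are bounded and

$$\|x^k+\tilde d^k-\bar x\|=o(\|x^k-\bar x\|), \tag{5.2}$$

then (5.1) holds for all large $k$, and the convergence is Q-superlinear.

**Proof:**

We use an elementary fact. If nonnegative sequences satisfy $U_{k+1}\le(1+\eta_k)U_k-\beta_k+\epsilon_k$, with $\sum\eta_k$ and $\sum\epsilon_k$ finite, then $U_k$ converges and $\sum\beta_k$ is finite. This follows on dividing by the convergent products $\prod_{j\le k}(1+\eta_j)$.

For any solution $x^*$ let

$$U_k=1+\|x^k-x^*\|^2+C(x^k)/\sigma_k.$$

The convex function $\|e\|^2+C(x)/\sigma_k$ has zero gradient at $x^*$, and its Hessian is at most $(2+\|B\|/\sigma_1)I$. Also $\|x^k-x^*\|\le U_k$. When (5.1) holds we therefore have

$$U_{k+1}\le(1+K\Delta_k)U_k,\qquad K=(2+\|B\|/\sigma_1)(1+\Delta_1),$$

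and the numbers $\Delta_k$ for these iterations have sum at most $2\Delta_1$. When (5.1) fails, we apply theorem 2.2 with $\alpha=1$ and use $C\ge0$ and $\sigma_{k+1}\ge\sigma_k$ to obtain

$$U_{k+1}\le U_k-\Big(1-\frac{\ell}{2\sigma_k}\Big)\|d^k\|^2,\qquad\ell=\|A+\tfrac32B\|. \tag{5.3}$$

If $\sigma_k\to\infty$, the bracket in (5.3) eventually exceeds $\frac12$. The elementary fact then shows that the increments of $\sigma_k$ are summable, which is a contradiction. Hence $\sigma_k$ is bounded, so $\sum\|d^k\|^2<\infty$ and $H^kd^k\to0$.

A second application of the fact, with $\epsilon_k=\ell\|d^k\|^2/(2\sigma_1)$, shows that $U_k$ converges. Thus $\{x^k\}$ has a limit point $\bar x$, which is a solution by lemma 2.1. Taking $x^*=\bar x$ gives $U_k\to1$, and so $x^k\to\bar x$.

Under the additional hypotheses the left side of (5.1) tends to zero. Since $\Delta_k$ changes only when (5.1) holds, it must hold infinitely often. For these values of $k$, condition (5.2) gives

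$$\|\tilde d^{k+1}\|=O(\|x^{k+1}-\bar x\|)=o(\|\tilde d^k\|)=o(\Delta_k).$$

If $k$ is large enough, (5.1) therefore holds on the next iteration too, and by induction on all later ones. □

Condition (5.2) is the usual local property of SQP directions [6]. It holds when the active gradients at $\bar x$ are independent, strict complementarity and the second order sufficient conditions are satisfied, and $N^k$ tends to the Hessian of the Lagrangian at the solution. A suitable choice is $N^k=\nabla^2_xL(x^k,\hat\lambda^k)+k^{-1}I$, where $\hat\lambda^k$ minimizes $\|\nabla_xL(x^k,\lambda)\|^2+\sum(\lambda_ic_i(x^k))^2$ over $\lambda\ge0$.

## 6. Concluding Remarks

On convex problems satisfying assumptions i) and ii), large multipliers at distant points affect the descent of the $L_1$ penalty function but do not enter the condition for convergence with a fixed matrix. That condition is given by the matrix of Coope's local analysis, evaluated at $\mu=\frac32\lambda^*$ for unit steps. For steplength $\alpha$ the factor is $(4-\alpha)/(4-2\alpha)$, which tends to one as the steps become short. Theorem 4.1 shows that changing the matrix carries a separate risk: two matrices that each give global convergence can produce a cycle when used alternately.

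Three matters are not settled here. We have not treated the boundary cases of conditions $M\succ0$ and (4.2). The upper limit in (4.2) is sharp for general matrices, but it may be possible to relax it for matrices formed from multiplier estimates. Finally, for unit steps with a single constraint, corollary 2.3 and example (3.4) show only that the best factor lies between $\frac{144}{143}$ and $\frac32$.
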